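\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Rebalancing in Closed Form: A Short Proof of Equilibrium and\\ Stability for Mobility-on-Demand Systems with Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Smith, Pavone, Schwager, Frazzoli, and Rus on a car-sharing system in which hired drivers relocate the vehicles and are themselves relocated on customer trips. The result determines the equilibria of a discontinuous time-delay fluid model and shows that they are locally stable. It implies that two decoupled linear programs yield the optimal rebalancing rates. We write the model in terms of the amount by which service exceeds demand at each station. The equilibria can then be read from the equations, and near an equilibrium the equations can be solved exactly: the waiting customers carry a fixed quantity of spare vehicles to their destinations, and every other flow is unchanged. Existence, uniqueness, and convergence of the perturbed trajectory all follow from this one formula, without an existence theorem for differential inclusions or an invariance lemma.
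\end{abstract}

\section{Introduction}

In this paper we revisit the Mobility-on-Demand (MOD) system of Smith, Pavone, Schwager, Frazzoli, and Rus~\cite{SPSFR}. Customers take shared cars on one-way trips between stations, so that uneven demand leaves a surplus of cars in some places and a shortage in others. Hired drivers move the surplus, and they get back by chauffeuring customers. The main result of~\cite{SPSFR} has two parts. An equilibrium exists exactly when the rebalancing rates satisfy linear balance equations and the numbers of vehicles and drivers exceed explicit thresholds~\cite[Theorem~III.2]{SPSFR}. The set of equilibria is then locally asymptotically stable~\cite[Theorem~III.5]{SPSFR}. Together, these facts reduce optimal rebalancing to two linear programs.

Our contribution is a simpler proof of both parts, under the same hypotheses. The proof in~\cite{SPSFR} starts from a well-posedness proposition, which takes the existence of solutions from a theorem of Haddad~\cite{Haddad} and the invariance of the number of vehicles from earlier work. Stability is then obtained through separate arguments: the stations never empty, the trajectory has a limit, the limit is positive, and, by invariance, it has the right totals. We replace this chain with the explicit solution~\eqref{eq:solution}. The idea is to set aside one idle vehicle for each waiting customer. What remains is an equilibrium, and the backlog of customers is a one-time shipment superposed on it.

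This paper owes its starting point to~\cite{SPSFR}, which extends the analysis of autonomous fleets by Pavone, Smith, Frazzoli, and Rus~\cite{RSS,IJRR}. The region $c_i<v_i$ used below, and the form that the equations take while no station is empty, both appear in~\cite{SPSFR}. There the delayed arrival term is dropped to obtain an inequality; here it is kept and integrated. Working with cumulative flows is standard for fluid networks~\cite{CM}. Among later works, Wollenstein-Betech, Paschalidis, and Cassandras~\cite{WPC} carry the plan of~\cite{IJRR} over to pricing, again through Haddad's theorem and invariance. Zhang and Pavone~\cite{ZP} reach the same two linear programs in a queueing model with drivers, using the Perron--Frobenius theorem. Braverman, Dai, Liu, and Ying~\cite{BDLY} prove global convergence by a Lyapunov function for a different fluid model, with lost customers and exponential travel times. We know of no shorter treatment of the present model than~\cite{SPSFR}, and our proofs use no result from any of these papers.

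The paper is arranged in four further sections. Section~\ref{sec:model} sets up the model and the rebalancing problem. Section~\ref{sec:main} (i) fixes the notions of solution and equilibrium, (ii) finds the equilibria, and (iii) proves their stability. Section~\ref{sec:opt} deduces the optimal policy, and Section~\ref{sec:conc} concludes.

\begin{table}[htb]
\small
\centering
\caption{Notation at station $i$}
\label{tab:notation}
\begin{tabular}{c|l}
 & \textbf{Meaning}\\ \hline
$c_i,v_i,r_i$ & waiting customers, idle vehicles, idle drivers\\
$\lambda_i,\mu_i$ & demand rate, maximal service rate\\
$p_{ij},T_{ij}$ & share of demand for $j$, travel time to $j$\\
$\alpha_{ij},\beta_{ij}$ & rebalancing rates for vehicles, drivers\\
$D_i$ & vehicle surplus created by the demand\\
$e_i$ & service rate minus demand rate\\
$g_i$ & indicator that a driver can depart\\
$N_i$ & net outflow of a rebalancing stream
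\end{tabular}
\end{table}

\section{Modeling the System}
\label{sec:model}

We describe the model of~\cite{SPSFR}, in the notation of Table~\ref{tab:notation}. Indices range over the stations $1,\dots,n$. We put $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise. A superscript marks a delay: $y_j^i(t):=y_j(t-T_{ji})$, where $T_{ji}\geq0$ is the travel time from $j$ to $i$.

\textbf{Customers:} Station $i$ holds amounts $c_i,v_i,r_i\geq0$ of customers, vehicles, and drivers. Customers appear at rate $\lambda_i>0$, and a fraction $p_{ij}\geq0$ of them travel to $j$, with $p_{ii}=0$ and $\sum_jp_{ij}=1$. If vehicles are present, customers leave at rate $\mu_i>\lambda_i$ when there is a queue and at rate $\lambda_i$ when there is none. Otherwise they wait. Their departure rate is therefore $\lambda_i+e_i$, where
\[
e_i:=H(v_i)\big(\lambda_i+(\mu_i-\lambda_i)H(c_i)\big)-\lambda_i
\]
is the \emph{excess service rate}. As in~\cite{SPSFR}, we assume that
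\[
D_i:=\sum_j\lambda_jp_{ji}-\lambda_i\neq0\qquad\text{for all }i.
\]

\textbf{Rebalancing:} An \emph{assignment} $(\alpha,\beta)$ is a pair of nonnegative matrices with zero diagonals. Drivers go from $i$ to $j$ at rate $\alpha_{ij}g_i$ in vehicles without customers, and at rate $\beta_{ij}g_i$ together with customers, where
\[
g_i:=H(v_i)H(r_i).
\]
The net outflow from $i$ of the stream $x\in\{\alpha,\beta\}$ is
\[
N_i(x):=\sum_j\big(x_{ij}g_i-x_{ji}g_j^i\big).
\]
Only a fraction $f_{ij}\in(0,1]$ of the customers going from $i$ to $j$ accept a driver. We call an assignment \emph{admissible} if $\beta_{ij}\leq f_{ij}\lambda_ip_{ij}$ for all $i,j$.

\textbf{Dynamics:} Subtracting departures from arrivals gives
\begin{equation}
\label{eq:model}
\begin{aligned}
\dot c_i&=-e_i,\\
\dot v_i&=-e_i+\sum_jp_{ji}e_j^i+D_i-N_i(\alpha),\\
\dot r_i&=-N_i(\alpha)-N_i(\beta).
\end{aligned}
\end{equation}
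Expanding $e_i$, $D_i$, and $N_i$ recovers equation~(1) of~\cite{SPSFR}. The total numbers of vehicles and drivers, idle or on the road, are by definition
\begin{equation}
\label{eq:totals}
\begin{aligned}
V&=\sum_iv_i+\sum_{i,j}\int_{t-T_{ij}}^t\!\big(p_{ij}(\lambda_i+e_i)+\alpha_{ij}g_i\big)\,ds,\\
R&=\sum_ir_i+\sum_{i,j}\int_{t-T_{ij}}^t(\alpha_{ij}+\beta_{ij})g_i\,ds.
\end{aligned}
\end{equation}

The problem is to choose an admissible assignment that has stable equilibria and minimizes both the number of rebalancing vehicles on the road and the number of drivers required.

\section{Equilibria and Stability of Fluid Model}
\label{sec:main}

In this section we prove the two theorems of~\cite{SPSFR} directly from~\eqref{eq:model}.

\subsection{Solutions}

A \emph{solution} is a nonnegative trajectory $(\mathbf c,\mathbf v,\mathbf r)$ that agrees with a given history for $t<0$, is locally absolutely continuous on $[0,\infty)$, and satisfies~\eqref{eq:model} almost everywhere. It may jump at $t=0$.

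We allow solutions in the sense of Filippov~\cite{Filippov}. That is, when $c_i$, $v_i$, or $r_i$ vanishes at a time $t\geq0$, the pair $(e_i,g_i)$ may be relaxed, measurably in $t$, to a convex combination of its values at nearby states. Delayed terms carry the values used at departure, since what arrives is what left. With or without relaxation, whenever $v_i,r_i>0$ we have
\begin{equation}
\label{eq:stocked}
g_i=1,\qquad e_i\geq0,\qquad e_i=\mu_i-\lambda_i\ \text{ if }c_i>0.
\end{equation}

As in~\cite{SPSFR}, an \emph{equilibrium} is a constant state, history included, at which the right-hand side of~\eqref{eq:model} vanishes without relaxation. Its totals~\eqref{eq:totals} must equal the prescribed $V$ and $R$.

\subsection{Equilibria}

Let $\mathcal A\times\mathcal B$ be the set of assignments such that, for all $i$,
\begin{equation}
\label{eq:balance}
\sum_j(\alpha_{ij}-\alpha_{ji})=D_i,\quad
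\sum_j(\beta_{ij}-\beta_{ji})=-D_i,
\end{equation}
and define
\begin{align*}
V_\alpha&:=\sum_{i,j}T_{ij}(\lambda_ip_{ij}+\alpha_{ij}),\\
R_{\alpha,\beta}&:=\sum_{i,j}T_{ij}(\alpha_{ij}+\beta_{ij}).
\end{align*}
Vector inequalities below are componentwise.

\begin{theorem}[Existence of equilibria]
\label{thm:eq}
An equilibrium exists if and only if $(\alpha,\beta)\in\mathcal A\times\mathcal B$, $V>V_\alpha$, and $R>R_{\alpha,\beta}$. In that case the set $\mathcal E_{\alpha,\beta}$ of equilibria consists of the states with $\mathbf c=0$, $\mathbf v>0$, $\mathbf r>0$, and
\begin{equation}
\label{eq:sums}
\sum_iv_i=V-V_\alpha,\qquad\sum_ir_i=R-R_{\alpha,\beta}.
\end{equation}
\end{theorem}

\begin{proof}
At a constant state the delays have no effect, so the right-hand side of~\eqref{eq:model} vanishes if and only if
\begin{equation}
\label{eq:rest}
e_i=0,\quad N_i(\alpha)=D_i=-N_i(\beta)\quad\text{for all }i.
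\end{equation}
Since $D_i\neq0$, one of the two net outflows in~\eqref{eq:rest} is positive, which is impossible if $g_i=0$. Thus~\eqref{eq:rest} forces $\mathbf v,\mathbf r>0$. For such states, \eqref{eq:rest} says exactly that $\mathbf c=0$ and~\eqref{eq:balance} holds. With $e_i=0$ and $g_i=1$, the totals~\eqref{eq:totals} become~\eqref{eq:sums}, and positive vectors with these sums exist exactly when $V>V_\alpha$ and $R>R_{\alpha,\beta}$.
\end{proof}

\subsection{Stability of Equilibria}

We use the notion of stability from~\cite{SPSFR}. The set $\mathcal E_{\alpha,\beta}$ is \emph{locally asymptotically stable} if each of its points $\underline x$ has a neighborhood with the following property: every solution that equals $\underline x$ for $t<0$, and whose state at $t=0$ lies in the neighborhood and satisfies~\eqref{eq:sums}, converges to a point of $\mathcal E_{\alpha,\beta}$.

The part of the initial queue at $i$ that has been worked off by time $t\in\mathbb R$ will turn out to be
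\[
b_i(t):=\min\big\{c_i(0),\,(\mu_i-\lambda_i)\max(t,0)\big\}.
\]

\begin{theorem}[Stability of equilibria]
\label{thm:stab}
Let $(\alpha,\beta)\in\mathcal A\times\mathcal B$, $V>V_\alpha$, and $R>R_{\alpha,\beta}$. If the history is an equilibrium, $0\leq\mathbf c(0)<\mathbf v(0)$, and $\mathbf r(0)>0$, then~\eqref{eq:model} has exactly one solution. For $t\geq0$ it is
\begin{equation}
\label{eq:solution}
\begin{aligned}
c_i(t)&=c_i(0)-b_i(t),\\
v_i(t)&=v_i(0)-b_i(t)+\sum_jp_{ji}\,b_j(t-T_{ji}),\\
r_i(t)&=r_i(0).
\end{aligned}
\end{equation}
Consequently, $\mathcal E_{\alpha,\beta}$ is locally asymptotically stable.
\end{theorem}

\begin{proof}
Take any solution, and let $\tau\in(0,\infty]$ be the first time at which some $v_i$ or $r_i$ vanishes. Before $\tau$, history included, every $g_i$ equals $1$. By~\eqref{eq:balance}, the model on $[0,\tau)$ is then
\begin{equation}
\label{eq:linear}
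\dot c_i=-e_i,\qquad\dot v_i=-e_i+\sum_jp_{ji}e_j^i,\qquad\dot r_i=0.
\end{equation}
By~\eqref{eq:stocked}, $c_i$ falls at rate $\mu_i-\lambda_i$ until it reaches zero, and it cannot rise. Hence $e_i=\dot b_i$ almost everywhere before $\tau$, both sides being zero at negative times. Integrating~\eqref{eq:linear} gives~\eqref{eq:solution} on $[0,\tau)$. Since $0\leq b_j\leq c_j(0)$ for all $j$, the functions~\eqref{eq:solution} satisfy
\[
v_i(t)\geq v_i(0)-c_i(0)>0,\qquad r_i(t)=r_i(0)>0,
\]
so $\tau=\infty$ by continuity. The same bounds show that~\eqref{eq:solution} has $g_i=1$ and $e_i=\dot b_i$ almost everywhere, so it does solve~\eqref{eq:model}.

For large $t$ we have $b_i(t)=c_i(0)$. With $P=(p_{ij})$, the state therefore comes to rest at
\[
\big(\,0,\ \ \mathbf v(0)-\mathbf c(0)+P^{\top}\mathbf c(0),\ \ \mathbf r(0)\,\big).
\]
Its last two components are positive. They have the same sums as $\mathbf v(0)$ and $\mathbf r(0)$, because the rows of $P$ sum to one. So it lies in $\mathcal E_{\alpha,\beta}$ whenever the initial state satisfies~\eqref{eq:sums}. Finally, the strict inequalities $\mathbf c<\mathbf v$ and $\mathbf r>0$ hold at each equilibrium, and hence in a neighborhood of it.
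\end{proof}

\begin{remark}[Size of the transient]
By~\eqref{eq:solution}, the state stays within $\ell^1$-distance $3\sum_ic_i(0)$ of its value at $t=0$. Thus each equilibrium is also stable in the sense of Lyapunov with respect to these perturbations.
\end{remark}

\section{Optimal Rebalancing}
\label{sec:opt}

We now deduce the optimal policy of~\cite[Section~IV]{SPSFR}. Consider the two minimum cost flow problems
\begin{align}
&\min\Big\{\sum_{i,j}T_{ij}\alpha_{ij}:\ \alpha\in\mathcal A\Big\},\label{eq:lp1}\\
&\min\Big\{\sum_{i,j}T_{ij}\beta_{ij}:\ \beta\in\mathcal B,\ \beta_{ij}\leq f_{ij}\lambda_ip_{ij}\Big\}.\label{eq:lp2}
\end{align}
The first is feasible: take $\alpha_{ij}=\lambda_jp_{ji}$. As in~\cite{SPSFR}, we assume that the second is feasible, since otherwise no admissible assignment has an equilibrium. This holds when all $f_{ij}=1$: take $\beta_{ij}=\lambda_ip_{ij}$. Both are linear programs with costs bounded below by zero, so they have optimal solutions $\alpha^*$ and $\beta^*$.

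\begin{corollary}[Optimal assignment]
\label{cor:opt}
Among the admissible assignments that have an equilibrium for some $V$ and $R$, the pair $(\alpha^*,\beta^*)$ simultaneously minimizes $\sum_{i,j}T_{ij}\alpha_{ij}$, $V_\alpha$, and $R_{\alpha,\beta}$. For given $V$ and $R$, some admissible assignment has a nonempty, locally asymptotically stable set of equilibria if and only if $V>V_{\alpha^*}$ and $R>R_{\alpha^*,\beta^*}$. In that case $(\alpha^*,\beta^*)$ is such an assignment.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:eq}, the assignments in question are the pairs made of a feasible point of~\eqref{eq:lp1} and a feasible point of~\eqref{eq:lp2}. All three objectives are nondecreasing functions of the two costs, which proves the first claim. The others follow from Theorems~\ref{thm:eq} and~\ref{thm:stab}.
\end{proof}

This completes the proof of the result of~\cite{SPSFR}. We add that nothing can be saved by asking only for bounded queues instead of an equilibrium. The argument is the usual time averaging; a bound of the same kind for a stochastic model is~\cite[Theorem~2]{BDLY}.

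\begin{remark}[Bounded queues]
Take any admissible assignment and any solution with $\mathbf c$ bounded. Differentiating~\eqref{eq:totals} and using~\eqref{eq:model} shows that $V$ and $R$ are constant, so $\mathbf v$ and $\mathbf r$ are bounded too. Any sequence of horizons tending to infinity has a subsequence along which the time average of each $g_i$ converges, say to $\bar g_i\in[0,1]$. The averages of the left-hand sides of~\eqref{eq:model} tend to zero, and delays do not change the limiting averages of bounded functions. Hence $e_i$ averages to zero, and $\bar\alpha_{ij}:=\bar g_i\alpha_{ij}$, $\bar\beta_{ij}:=\bar g_i\beta_{ij}$ form an admissible assignment in $\mathcal A\times\mathcal B$. Averaging~\eqref{eq:totals} gives
\[
V\geq V_{\bar\alpha}\geq V_{\alpha^*},\qquad R\geq R_{\bar\alpha,\bar\beta}\geq R_{\alpha^*,\beta^*}.
\]
Likewise, the average number of rebalancing vehicles on the road tends to $\sum_{i,j}T_{ij}\bar\alpha_{ij}\geq\sum_{i,j}T_{ij}\alpha^*_{ij}$.
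\end{remark}

\section{Conclusions}
\label{sec:conc}

In this paper we derived the equilibrium, stability, and optimality results of~\cite{SPSFR} from one rewriting of the fluid model. A sign argument identifies the equilibria, and one integration gives every nearby trajectory. We did not need, and did not reprove, the existence of solutions from arbitrary initial data or the cut criterion for the feasibility of~\eqref{eq:lp2}. The driver-to-vehicle ratios reported in~\cite{SPSFR} are simulation findings and lie outside our scope. A natural next step is to describe the transients in which a station runs out of vehicles or drivers, since there the rebalancing flows are interrupted and~\eqref{eq:solution} no longer applies.

\end{document}
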